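# Global Convergence and Speed of the Expectation-Solution Algorithm for the Truncated Normal Distribution with Unknown Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borchert, Michael and Saunders estimate all four parameters of a truncated normal distribution with an expectation-solution (ES) algorithm. They prove local convergence under a spectral radius condition, which is left as an assumption. We ask how long this algorithm takes to forget an arbitrary starting value, and how it compares with the EM algorithm built on the same latent counts. Outside an event of exponentially small probability, the estimating equations have exactly one root in the unrestricted parameter space, and ES converges to it from every starting value. The number of iterations needed to approach the root is logarithmic in the initially imputed sample size, and this order is exact. The limiting linear rate is strictly better than that of EM for every truncation interval, and the ratio of the two spectral gaps is determined up to absolute constants. The exceptional event cannot be removed, since the spectral radius condition fails with positive probability for every large sample size.

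## 1 Introduction

Iterative fitting of a doubly truncated normal distribution goes back at least to Cohen [1]. For known bounds, the available methods include the EM algorithm [2], a normalized variant of it [3], and stochastic gradient descent on the likelihood [4]. Population EM has also been analyzed for truncated symmetric mixtures with known variance [5], and direct parameter recovery is possible under truncation to an unknown halfspace [6]. For an unknown interval, Borchert, Michael and Saunders [7] proposed an algorithm in the expectation-solution (ES) framework of [8]. It imputes the numbers of observations lost on each side, regresses the order statistics on the resulting normal scores, and re-estimates the bounds.

As far as we know, the only convergence result for this algorithm is Theorem 1 of [7]. It assumes that a root exists, that the starting value is close to it, and that a certain spectral radius is less than one. The consistency theory in [7] further assumes a compact parameter space. The usual arguments for EM do not remove these assumptions, because ES is not constructed to increase a likelihood. Its iterates can also drift toward the uniform and truncated exponential distributions, which lie at infinity in the parameter space.

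This raises a basic question. EM and ES impute the same missing counts, so does replacing the M-step with a regression sacrifice reliability, and does it gain any speed? We obtain three answers.

1. With probability at least $1-Ce^{-n/C}$, the unmodified algorithm converges to the same root from every starting value. If the first E-step imputes a total sample size $N$, the approach takes a number of iterations of exact order $1+\log(N/n)$.
2. The limiting rate of ES is always better than that of EM, even when EM is given the true bounds. If $P$ is the normal probability of the true interval and $v$ is the standardized truncated variance, the ratio of the spectral gaps is of order $1/(Pv)$.
3. With probability at least $e^{-Cn}$, there is a root at which the spectral radius exceeds one.

Passing from a population map to a sample map is a familiar strategy for EM [9]. Two of our comparison tools are also classical: the sign-change criterion for convex order [10], and the reduction in spread caused by truncating a log-concave law (see [11] for variances). The main additional ingredient is an inequality for the quantile functions of shifted truncation intervals, Property 3.

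Section 2 describes the algorithm and its limiting form. Section 3 studies the limiting algorithm and compares it with EM. Section 4 treats finite samples, Section 5 evaluates the rates in examples, and Section 6 concludes. Facts about truncated normal distributions and the Jacobian calculations are in the appendices.

## 2 Truncated Normal Distribution and ES Algorithm

Let $\Theta$ consist of all $\theta=(\mu,\sigma,\tau_l,\tau_u)\in\mathbb R^4$ with $\sigma>0$ and $\tau_l<\tau_u$. The standardized interval of $\theta$ is $[a,b]=[(\tau_l-\mu)/\sigma,(\tau_u-\mu)/\sigma]$, and $P=\Phi(b)-\Phi(a)$. For $Z\sim\mathrm{TN}(0,1,a,b)$, write $f$ for the density, $J$ for the quantile function, and

$$m=\mathbb EZ,\qquad v=\operatorname{Var}Z,\qquad \kappa=\mathbb E(Z-m)^3,\qquad w=\operatorname{Var}\big((Z-m)^2\big).$$

Variances and covariances of functions on $(0,1)$ refer to Lebesgue measure. The constant $C$ may change from line to line, and $x\asymp y$ means $y/C\le x\le Cy$.

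Two published results are used repeatedly.

**Lemma 1** (Results from [12, Lemma 5.5] and [13]).

*(a) A log-concave density $f$ on $\mathbb R$ with mean $m$ and variance $v$ satisfies $\sup f\le1/\sqrt v$ and $f(m)\ge1/(8\sqrt v)$.*

*(b) If both parameters of a beta distribution exceed one, its median lies between its mode and its mean.*

### 2.1 ES Algorithm

Given order statistics $X_{n:1}<\dots<X_{n:n}$, one iteration of the algorithm of [7] is as follows.

* **E-step.** From the current $\theta$, compute $n_l=n\Phi(a)/P$ and $n_u=n(1-\Phi(b))/P$. The imputed total is $N=n+n_l+n_u=n/P$.
* **S-step.** Let $\Phi(\xi_k)$ be the median of $\mathrm{Beta}(n_l+k,\,n_u+n+1-k)$. The new $\mu$ and $\sigma$ are the least squares intercept and slope of $X_{n:k}$ on $\xi_k$. With $g$ the density of $\mathrm{TN}(\mu,\sigma,X_{n:1},X_{n:n})$, the new bounds are

$$\tau_l=X_{n:1}-\frac1{(n-1)g(X_{n:1})},\qquad \tau_u=X_{n:n}+\frac1{(n-1)g(X_{n:n})}.\tag{1}$$

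The slope is positive because the $\xi_k$ increase. The fixed points are exactly the roots of the estimating equations $U^{obs}=0$ of [7]. The mode and mean of the $k$th beta distribution both lie in $[(n_l+k-1)/N,(n_l+k)/N]$. As observed in [7], Lemma 1(b) therefore gives

$$J\big((k-1)/n\big)\le\xi_k\le J(k/n).\tag{2}$$

### 2.2 Limiting Form of the Algorithm

The algorithm commutes with affine changes of the data, including reflection, so we normalize the sample to have $X_{n:1}=0$ and $X_{n:n}=1$. Call $Q\in C^1[0,1]$ *admissible* if $Q(0)=0$, $Q(1)=1$ and $Q'>0$. For such a $Q$, with $Q_n$ the empirical quantile function, put

$$r=\int_0^1Q,\qquad \varepsilon_n=n^{-1}+\sup|Q_n-Q|.$$

After one iteration, the bounds are functions of $(\mu,\sigma)$. We describe this pair by $(c,\sigma)$, where $c=(r-\mu)/\sigma$, or by

$$\omega=(\lambda,\gamma)=(c/\sigma,\,1/\sigma^2)\in\Pi=\mathbb R\times(0,\infty).$$

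The density of $\mathrm{TN}(\mu,\sigma,0,1)$ is proportional to $\exp\{-\lambda(x-r)-\gamma(x-r)^2/2\}$. Let $G_\omega$, $M(\omega)$ and $V(\omega)$ be its quantile function, mean and variance, and let

$$s(\omega)=\operatorname{Cov}(Q,G_\omega)/V(\omega)>0.$$

These quantities are smooth on all of $\mathbb R^2$, including the line $\gamma=0$.

The *limiting map* $T$ regresses $Q$ on the function $J$ belonging to $(\mu,\sigma,0,1)$. Thus $c^+=m$ and $\sigma^+=\operatorname{Cov}(Q,J)/v$, or equivalently

$$c^+=c+\frac{M-r}{\sigma},\qquad\sigma^+=s\sigma,\qquad T(\lambda,\gamma)=\Big(\frac{\lambda+\gamma(M-r)}{s},\,\frac{\gamma}{s^2}\Big).\tag{3}$$

Let $T_n:\Pi\to\Pi$ denote the actual sample iteration.

**Lemma 2.** *Let $Q$ be admissible. Then $T_n$ has the form (3), with functions $(M_n,s_n)$ in place of $(M,s)$. As $\varepsilon_n\to0$, we have $(M_n,s_n)\to(M,s)$ uniformly on bounded subsets of $\Pi$. The first derivatives converge uniformly on compact subsets of $\Pi$.*

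*Proof.* Put $y_k=\mu+\sigma\xi_k$, and let $s_n$ be the least squares slope of $X_{n:k}$ on $y_k$. Then $\sigma^+=s_n\sigma$ and $c^+=\bar\xi+(r-\bar X)/\sigma^+$. This is (3) with $M_n=\bar y+(r-\bar X)/s_n$. It suffices to show that $y_k-G_\omega(k/n)\to0$ in the two stated senses, uniformly in $k$.

For bounded $\omega$, the unnormalized density is bounded above and away from zero on $[-1,2]$. Hence the corrections in (1) are $O(1/n)$, and (2) gives $y_k=G_\omega(k/n)+O(1/n)$.

On a compact subset of $\Pi$, the corrections also have derivatives $O(1/n)$. Thus $n_l/n$ and $n_u/n$ converge in $C^1$ to their positive values for the bounds $0$ and $1$. It remains to show that the median $h$ of $B\sim\mathrm{Beta}(nx,ny)$ converges to $x/(x+y)$ in $C^1$, locally on $(0,\infty)^2$.

Let $f_B$, $\pi$ and $\varsigma^2$ be the density, mean and variance of $B$. Differentiating $\Pr(B>h)=1/2$ gives

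$$\partial_xh=\frac{n\operatorname{Cov}(\log B,\mathbf 1_{B>h})}{f_B(h)}=\frac{n\,\mathbb E|\log(B/h)|}{2f_B(h)}.$$

Take any sequence $(x,y)$ converging in $(0,\infty)^2$. By Stirling's formula, the density of $(B-\pi)/\varsigma$ tends to $\phi$ locally uniformly. Therefore $h=\pi+o(\varsigma)$ and $f_B(h)\sim\phi(0)/\varsigma$.

A mean and a median differ by at most one standard deviation, so $\mathbb E\log^2(B/h)\le2\operatorname{Var}(\log B)=O(1/n)$. Uniform integrability now gives $\mathbb E|\log(B/h)|\sim2\phi(0)\varsigma/\pi$. Hence $\partial_xh\sim n\varsigma^2/\pi\sim y/(x+y)^2$. The derivative in $y$ follows by considering $1-B$. ∎

## 3 Numerical Properties of the Limiting Algorithm

Let $Q=Q_0$ be the quantile function of the true distribution $\mathrm{TN}(\theta_0)$. By equivariance, assume that its bounds are $0$ and $1$ and that $r\le1/2$. The point $\omega_0$ corresponding to $(\mu_0,\sigma_0)$ is fixed by $T$.

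### 3.1 Invariant Sets

The next lemma excludes other fixed points, cycles, and all other recurrent behavior inside $\Pi$.

**Lemma 3.** *The only nonempty compact set $\Omega\subset\Pi$ with $T(\Omega)=\Omega$ is $\{\omega_0\}$.*

*Proof.* The standardized interval at $(c,\sigma)$ is

$$W(c,\sigma)=[\,c-r/\sigma,\;c+(1-r)/\sigma\,].$$

Its midpoint is nonnegative when $c\ge0$. By Property 4, $\partial_cm=1-v\in(0,1)$, so both $m$ and $c-m$ increase strictly with $c$. The latter is nonpositive at $c=0$ and tends to $r/\sigma$ as $c\to\infty$. It therefore has a unique zero $\chi(\sigma)\ge0$.

At this zero, $m-a=r/\sigma$ and $b-m=(1-r)/\sigma$. Properties 4 and 5 give $\chi'(\sigma)=(\kappa+mv)/(\sigma v)\ge0$.

Let $R_\sigma$ be the function $G_\omega$ at $(\chi(\sigma),\sigma)$. It has mean $r$, and $R_{\sigma_0}=Q_0$. By Property 1, both $\operatorname{Var}R_\sigma$ and $\operatorname{Cov}(R_\sigma,h)$ increase strictly with $\sigma$, for any bounded, strictly increasing $h$.

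Let $\sigma_1\le\sigma_2$ be the extreme values of $\sigma$ on $\Omega$. Choose $(c,\sigma)\in\Omega$ whose image has the largest value of $c$ in $\Omega$. Then $m(c,\sigma)\ge c$, so $c\le\chi(\sigma)$, and consequently $m(c,\sigma)\le\chi(\sigma)\le\chi(\sigma_2)$. The same argument for the smallest value shows that

$$0\le\chi(\sigma_1)\le c\le\chi(\sigma_2)\quad\text{throughout }\Omega.\tag{4}$$

Next choose $(c,\sigma)\in\Omega$ with $\sigma^+=\sigma_2$. The interval $W(\chi(\sigma_2),\sigma_2)$ is obtained by shrinking $W(c,\sigma)$ to $W(c,\sigma_2)$ and then shifting it to the right. Properties 2 and 3 give $v(c,\sigma)\ge\operatorname{Var}(R_{\sigma_2})/\sigma_2^2$. By Cauchy–Schwarz,

$$\sigma_2^2\le\frac{\operatorname{Var}Q_0}{v(c,\sigma)}\le\sigma_2^2\,\frac{\operatorname{Var}R_{\sigma_0}}{\operatorname{Var}R_{\sigma_2}}.$$

Hence $\sigma_2\le\sigma_0$.

Finally choose $(c,\sigma)\in\Omega$ with $\sigma^+=\sigma_1$, and let $J$ and $v$ belong to $W(c,\sigma)$. Define $\tilde\sigma\in[\sigma_1,\sigma_0]$ as follows.

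* If $c\ge\chi(\sigma)$, take $\tilde\sigma=\sigma$. Then $W(c,\sigma)$ is a right shift of $W(\chi(\tilde\sigma),\tilde\sigma)$.
* If $c<\chi(\sigma)$, use (4) to choose $\tilde\sigma\in[\sigma_1,\sigma)$ with $\chi(\tilde\sigma)=c$. Then $W(c,\sigma)\subset W(\chi(\tilde\sigma),\tilde\sigma)$.

Property 3 in the first case, and Property 2 in the second, gives $\operatorname{Cov}(R_{\tilde\sigma},J)\ge\tilde\sigma v$. Thus

$$\sigma_1=\frac{\operatorname{Cov}(R_{\sigma_0},J)}v\ge\frac{\operatorname{Cov}(R_{\tilde\sigma},J)}v\ge\tilde\sigma\ge\sigma_1.$$

Equality holds throughout, which forces $\sigma_1=\tilde\sigma=\sigma_0$. Now (4) gives $\Omega=\{\omega_0\}$. ∎

### 3.2 Rates of Convergence

Let $\rho_{ES}$ be the spectral radius of $DT(\omega_0)$. Let $\rho_{EM}$ be the corresponding rate for population EM with the true bounds known, described in Appendix B. In this subsection, $P,m,v,\kappa,w$ belong to the true standardized interval. Appendix B shows that $DT(\omega_0)$ is similar to $\mathrm{Id}-K$, where

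$$K=\begin{pmatrix}v&\kappa+mv\\ \kappa/(2v)&(w+m\kappa)/(2v)\end{pmatrix}.\tag{5}$$

**Theorem 1.** *For every $\theta_0\in\Theta$, both eigenvalues of $DT(\omega_0)$ are real and lie in $(0,1)$, and*

$$\rho_{ES}<\rho_{EM}.$$

*Moreover, with absolute constants,*

$$1-\rho_{ES}\asymp\frac v{1+m^2},\qquad 1-\rho_{EM}\asymp\frac{Pv^2}{1+m^2}.$$

*Proof.* By reflection, assume $a+b\ge0$. Property 5 shows that the off-diagonal entries of $K$ are nonnegative. Its characteristic polynomial is therefore nonpositive at $v\in(0,1)$. By (9) and (11), it is positive at $0$ and at $1$. Both eigenvalues of $K$ thus lie in $(0,1)$, and the smaller one, $\zeta=1-\rho_{ES}$, is at most $v$.

Let $(x_1,x_2)$ be an eigenvector for $\zeta$, and put $h(z)=x_1+x_2(z-m)$ and $S(z)=zh(z)$. Equation (8) gives

$$P\operatorname{Var}S(Z)=\zeta\int_a^bS'h\,\phi.$$

For an untruncated standard normal $Z_*$, integration by parts gives $\operatorname{Var}S(Z_*)=\int_{\mathbb R}S'h\,\phi$, because $h'$ is constant. Using $S$ as a test function in (10),

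$$1-\rho_{EM}\le\zeta\,\frac{\int_a^bS'h\,\phi}{\int_{\mathbb R}S'h\,\phi}.$$

It suffices to show that $S'h\,\phi$ has positive integral outside $[a,b]$.

The even part of $S'h$ is $h(0)^2+2x_2^2z^2$, so the integral over $|z|>b$ is positive. This settles the case $a+b=0$.

If $a+b>0$, then $m,\kappa>0$ and $\zeta<v$. We may take $x_2=1$, and the first row of (5) gives $x_1=-(\kappa+mv)/(v-\zeta)\le-m$. Thus $h(z)=z-z_1$ with $z_1\ge2m$. It follows that $S'h=(2z-z_1)(z-z_1)$ is positive for $z<m$, and in particular on the remaining interval $(-b,a)$. This proves $\rho_{ES}<\rho_{EM}$.

For a $2\times2$ matrix with positive eigenvalues, the smaller one lies between $\det/\operatorname{tr}$ and $2\det/\operatorname{tr}$. The two order estimates now follow from (11) and (12). ∎

## 4 Asymptotic Properties of the Sample Algorithm

### 4.1 Convergence from Every Starting Value

We keep $Q=Q_0$, and constants may now depend on $\theta_0$. The remoteness of a starting value and of a later iterate will be measured by

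$$L=\log\frac1{P(\theta^{(0)})}=\log\frac Nn,\qquad H(\omega)=\frac{c^2}2+\log\sigma,$$

where $N$ is the total imputed by the first E-step. The first lemma shows that a single iteration bounds $\omega$, although $\mu$ and $\sigma$ can remain arbitrarily large.

**Lemma 4.** *There is a constant $C_0$ such that, if $\varepsilon_n$ is small enough, then for every $\theta^{(0)}\in\Theta$,*

$$|\omega^{(1)}|\le C_0,\qquad |H(\omega^{(1)})-L|\le C_0.$$

*Also, $|T(\omega)|\le C_0$ for all $\omega\in\Pi$.*

*Proof.* Let $J,m,v$ belong to $\theta^{(0)}$, and let $J_n$ equal $\xi_k$ on $((k-1)/n,k/n]$. For $1<k<n$, (2) and (7) give $|J_n-J|\le8\sqrt v/\min(k-1,n-k)$ on this cell.

For the last cell, put $z=J(1-1/n)$. The number $1-\Phi(\xi_n)$ is at least $n_u/N$, by (2). By stochastic ordering, it is also at least the median of $\mathrm{Beta}(1,N)$, which is $1-2^{-1/N}\ge1/(2N)$. Hence

$$1-\Phi(\xi_n)\ge\frac{n_u+1}{3N}=\frac{1-\Phi(z)}3.$$

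The normal hazard increases, so $\phi\ge\phi(z)/3$ on $[z,\xi_n]$. Therefore

$$0\le\xi_n-z\le\frac3{N\phi(z)}=\frac{3J'(1-1/n)}n\le24\sqrt v.$$

On the same cell, (7) gives $0\le J(p)-z\le8\sqrt v\log\{1/(n(1-p))\}$. The first cell is symmetric. Summing over cells yields

$$\|J_n-J\|_{L^2}\le C\sqrt{v/n},$$

uniformly in $\theta^{(0)}$.

Since $J'\ge\sqrt v$, we have $(\min Q')\sqrt v/12\le\operatorname{Cov}(Q,J)\le\sqrt v$. For small $\varepsilon_n$, it follows that

$$\sigma^{(1)}=\frac{\operatorname{Cov}(Q_n,J_n)}{\operatorname{Var}J_n}\asymp v^{-1/2},\qquad c^{(1)}=\bar\xi+\frac{r-\bar X}{\sigma^{(1)}}=m+O(\sqrt v).$$

These estimates also hold for $T$. Since $v<1$ and $|m|\sqrt v\le1$ by Property 4, they bound $\omega^{(1)}$. Finally, Lemma 1(a) gives $P=\phi(m)/f(m)\asymp\sqrt v\,e^{-m^2/2}$, so $L=H(\omega^{(1)})+O(1)$. ∎

Lemma 4 applies at every step, so all subsequent iterates satisfy $|\omega|\le C_0$. On this set $H$ is bounded below, and Lemma 2 gives

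$$|H(T_n\omega)-H(\omega)|=\big|\lambda(M_n-r)+\tfrac\gamma2(M_n-r)^2+\log s_n\big|\le C.\tag{6}$$

The same bound holds for $T$. It remains to prevent the iterates from approaching the line $\gamma=0$.

**Lemma 5.** *There are a compact set $\mathcal C\subset\Pi$ and a constant $C$ with the following property. If $\varepsilon_n$ is small enough, every orbit of $T_n$ or $T$ with $|\omega^{(1)}|\le C_0$ lies in $\mathcal C$ for all $t\ge C(1+|H(\omega^{(1)})|)$.*

*Proof.* On the line $\gamma=0$, the mean $M(\lambda,0)$ decreases strictly and equals $r$ at some $\lambda_*\ge0$. The variance is

$$V(\lambda,0)=\frac1{\lambda^2}-\frac1{4\sinh^2(\lambda/2)}.$$

It decreases with $|\lambda|$, by the inequality $\sinh^3x>x^3\cosh x$ for $x>0$. In contrast, $\lambda^2V(\lambda,0)$ increases with $|\lambda|$.

Property 1 gives $V(\lambda_*,0)>\operatorname{Var}Q_0$. Choose $\Lambda>\lambda_*$ and $\vartheta>1$ with $V(\Lambda,0)>\vartheta^2\operatorname{Var}Q_0$. By Cauchy–Schwarz, $1/s\ge(V/\operatorname{Var}Q_0)^{1/2}$. Thus, on $\gamma=0$, we have $1/s>\vartheta$ for $|\lambda|\le\Lambda$. For $|\lambda|\ge\Lambda$, we have $|\lambda|/s>\vartheta\Lambda$ and $\lambda(M-r)<0$.

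By compactness and Lemma 2, there are $\gamma_1,\delta>0$ such that, for small $\varepsilon_n$, both maps satisfy

$$|\lambda|<\Lambda\ \Rightarrow\ \sigma^+\le\sigma/\vartheta,\qquad\quad |\lambda|\ge\Lambda\ \Rightarrow\ |\lambda^+|\ge\Lambda\ \text{ and }\ (c^+)^2\le c^2-\delta$$

on the strip $\{|\omega|\le C_0,\ 0<\gamma\le\gamma_1\}$.

Consider a run of consecutive iterates in the strip, beginning at $(c,\sigma)$. It consists of a stretch with $|\lambda|<\Lambda$ followed by a stretch with $|\lambda|\ge\Lambda$, either of which may be empty. The first has at most $1+\log(\sigma\sqrt{\gamma_1})/\log\vartheta$ terms. During it, the increments of $c$ are bounded by a constant times $1/\sigma^{(t)}$, and these have a bounded geometric sum. The second stretch therefore has at most $1+(|c|+C)^2/\delta$ terms. The whole run has length at most $C(1+|H|)$, with $H$ evaluated at its start.

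At iterates outside the strip, $H$ is bounded. By (6), any run entered from outside starts with bounded $H$. It therefore has bounded length, and $H$ stays bounded throughout it. After the initial run, if there is one, the orbit remains in $\mathcal C=\{|\omega|\le C_0,\ H\le C\}$, which is compact in $\Pi$. ∎

We can now prove the main result. The matrix in Theorem 1 of [7] is the Jacobian of the iteration in the six variables $(\theta,n_l,n_u)$. That iteration factors through $(\mu,\sigma)$, so at a root its nonzero eigenvalues are those of $DT_n$.

**Theorem 2.** *Let $X_1,\dots,X_n$ be iid $\mathrm{TN}(\theta_0)$, and fix $\rho\in(\rho_{ES},1)$. There is a constant $C=C(\theta_0,\rho)$ such that the following hold simultaneously with probability at least $1-Ce^{-n/C}$.*

*(a) The equations $U^{obs}=0$ have exactly one root $\hat\theta_n$ in $\Theta$, and the spectral radius at this root is at most $\rho$.*

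*(b) For every $\theta^{(0)}\in\Theta$ and every $t\ge t_0=C(1+L)$,*

$$\|\theta^{(t)}-\hat\theta_n\|\le C\rho^{\,t-t_0}.$$

*(c) For every $\theta^{(0)}\in\Theta$, we have $\|\theta^{(t)}-\hat\theta_n\|>1$ whenever $1\le t<L/C-C$.*

*Almost surely, $\hat\theta_n\to\theta_0$ and the spectral radius at $\hat\theta_n$ tends to $\rho_{ES}$.*

*Proof.* By Lemmas 4 and 5, each orbit of $T$ eventually stays in $\mathcal C$. Its set of limit points is nonempty, compact, and mapped onto itself. By Lemma 3, the orbit converges to $\omega_0$.

By Theorem 1, there are a norm and an arbitrarily small closed ball $\mathcal U\subset\Pi$ centered at $\omega_0$ such that $\sup_{\mathcal U}\|DT\|<\rho$. The open sets $T^{-j}(\operatorname{int}\mathcal U)$ increase with $j$ and cover $\Pi$. Hence $T^j(\mathcal C)\subset\operatorname{int}\mathcal U$ for some fixed $j$.

For small $\varepsilon_n$, Lemma 2 then gives

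$$T_n^j(\mathcal C)\subset\mathcal U,\qquad T_n(\mathcal U)\subset\mathcal U,\qquad\sup_{\mathcal U}\|DT_n\|\le\rho.$$

Thus $T_n$ is a contraction of $\mathcal U$. By Lemmas 4 and 5, every ES orbit enters $\mathcal U$ within $C(1+L)$ steps. On $\mathcal U$, the full parameter $\theta$ is a Lipschitz function of $\omega$, uniformly in $n$. This proves (b). It also proves (a), since any root generates a constant orbit.

For (c), Lemma 4 and (6) give $H(\omega^{(t)})\ge L-Ct$. If $\|\theta^{(t)}-\hat\theta_n\|\le1$, then $\mu^{(t)}$ and $\sigma^{(t)}$ are bounded, while $\sigma^{(t)}\ge C_0^{-1/2}$. Thus $H(\omega^{(t)})\le C$, which forces $t\ge L/C-C$.

The argument so far requires only that $\varepsilon_n$ be below a fixed threshold. The function $Q_0$ is Lipschitz, and the Dvoretzky–Kiefer–Wolfowitz inequality [14] gives $\Pr(\sup|F_n-F|>x)\le2e^{-2nx^2}$. Once the uniform quantile error is small, normalizing the sample range at most doubles it. The normalizing affine map is then close to the identity, so undoing it only changes the constants. This gives the stated probability.

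Finally, $\varepsilon_n\to0$ almost surely and $\mathcal U$ can be arbitrarily small. Together with Lemma 2, this proves the last assertions. ∎

### 4.2 Exceptional Samples

The spectral radius condition of [7] does not hold for all data, and the exponential order of the failure probability in Theorem 2 is sharp.

**Theorem 3.** *For every $\theta_0$ there is a constant $C$ such that, for all large $n$, with probability at least $e^{-Cn}$ the equations $U^{obs}=0$ have a root at which the spectral radius exceeds one.*

*Proof.* Let $G$ be the quantile function of the density proportional to $e^{-\beta x-\gamma x^2/2}$ on $[0,1]$. Put

$$Q=G+\eta u,\qquad u(p)=\cos4\pi p-\cos2\pi p+k\sin2\pi p,$$

where $k$ is chosen so that $\int uG=0$. Since $\int G(p)\sin2\pi p\,dp<0$, the coefficient $k$ is smooth in $(\beta,\gamma)$, and it vanishes at $(0,0)$.

For small $(\beta,\gamma,\eta)$, the function $Q$ is admissible, has the same mean $r$ as $G$, and satisfies $\operatorname{Cov}(Q,G)=\operatorname{Var}G$. Hence $\omega_*=(\beta+\gamma r,\gamma)$ is a fixed point of the map $T$ built from $Q$. Differentiating (3) there gives

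$$\operatorname{tr}DT=2-\lambda s_\lambda+\gamma(M_\lambda-2s_\gamma),\qquad\det(\mathrm{Id}-DT)=2\gamma^2(M_\gamma s_\lambda-M_\lambda s_\gamma).$$

At $\beta=\gamma=0$, we have $\partial_\lambda G_\omega(p)=-p(1-p)/2$, and

$$M_\lambda=-\tfrac1{12},\qquad M_\gamma=0,\qquad s_\gamma=\tfrac1{60}+O(\eta),\qquad s_\lambda=-6\eta\int_0^1u(p)\,p(1-p)\,dp=-\frac{9\eta}{4\pi^2}.$$

Fix a small $\eta>0$, then a small $\beta>0$, and then a sufficiently small $\gamma>0$. By continuity, $\operatorname{tr}DT>2$ and $\det(\mathrm{Id}-DT)\ne0$ at $\omega_*$.

A nondegenerate fixed point persists under small $C^1$ perturbations. By Lemma 2, every sample with small $\varepsilon_n$ relative to this $Q$ has a root with $\operatorname{tr}DT_n>2$, and hence with spectral radius above one.

For large $n$, a sample drawn from $Q$ has this property with probability at least $1/2$. The density corresponding to $Q$ is at most a constant $C'$ times the true density on $[0,1]$. The probability under $\theta_0$ is therefore at least $(C')^{-n}/2$. ∎

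## 5 Numerical Illustration

Table 1 evaluates (5) and (10) for the six cases simulated in [7]. The last two columns give $\log10/\log(1/\rho)$, the limiting number of iterations per additional correct digit.

**Table 1.** Limiting rates for $\mu_0=0$ and $\sigma_0=1$, from the closed forms.

| Interval | $1-\rho_{ES}$ | $1-\rho_{EM}$ | ES iterations | EM iterations |
|---|---|---|---|---|
| $[-2,2]$ | 0.53 | 0.39 | 3.1 | 4.7 |
| $[-2,1]$, $[-1,2]$ | 0.25 | 0.099 | 7.9 | 22 |
| $[-1,1]$ | 0.14 | 0.027 | 16 | 83 |
| $[-3,-1]$, $[1,3]$ | 0.033 | 0.00051 | 69 | 4500 |

For $[a,a+1]$ with $a\to\infty$, Theorem 1 shows that ES needs order $a^4$ iterations per digit. EM needs order $a^7e^{a^2/2}$.

There is a similar separation for poor starting values. Take bounds $[0,1]$ and start at $(\mu,\sigma)=(x,1)$ with $x$ large. By Theorem 2, ES approaches its root in order $x^2$ iterations. By the formula in Appendix B, an EM step changes each of $\mu$ and $\mu^2+\sigma^2$ by at most the current $P$. Until one of them has moved by $1/(4x)$, we have $\mu\ge x-1$ and $\sigma^2\le2$, so $P\le e^{-(x-2)^2/4}$. EM therefore needs at least $e^{(x-2)^2/4}/(4x)$ iterations to make even this small move.

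## 6 Conclusion

For truncated normal data, outside an exponentially unlikely event, the ES algorithm needs no special starting value, bounded parameter space, or assumption on its Jacobian. It converges to a unique, consistent root, and its limiting rate improves on EM for every interval. The advantage is largest for narrow intervals and intervals in a tail.

The constants in Theorem 2 are not explicit and depend on $\theta_0$, so the theorem is compatible with the boundary estimates seen in the simulations of [7]. The comparison with EM counts iterations, and an ES iteration is the more expensive of the two because it evaluates $n$ beta medians.

## Appendix A. Standard Truncated Normal Distributions

All constants in the appendices are absolute.

### A.1 Quantile Function

The function $I=f\circ J=1/J'$ satisfies $I'=-J$ and is therefore concave. Lemma 1(a) gives

$$\sqrt v\le J'(p)\le\frac{8\sqrt v}{\min(p,1-p)}.\tag{7}$$

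**Property 1.** Suppose that $G_\omega$ and $G_{\tilde\omega}$ have the same mean and $\gamma<\tilde\gamma$. Then $\operatorname{Cov}(G_\omega-G_{\tilde\omega},h)>0$ for every bounded, strictly increasing $h$. In particular, $V(\omega)>V(\tilde\omega)$.

*Proof.* The log ratio of the densities is strictly convex. Their difference is orthogonal to $1$ and $x$, so it changes sign at least twice. Its sign pattern is therefore $+,-,+$. The distribution functions consequently cross once, and $G_\omega-G_{\tilde\omega}$ is first negative and then positive, with integral zero. This proves the first claim. For the second, take $h=G_\omega+G_{\tilde\omega}$. ∎

In the next two properties, $J$ belongs to $[a,b]$ and $\tilde J$ belongs to a second interval. By Cauchy–Schwarz, each conclusion also implies $\operatorname{Var}J\ge\operatorname{Var}\tilde J$.

**Property 2.** If the second interval is contained in $[a,b]$, then $\operatorname{Cov}(J,\tilde J)\ge\operatorname{Var}\tilde J$.

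*Proof.* Write $\alpha=\Phi(a)$, $\beta=\Phi(b)$ and $x=\alpha+p(\beta-\alpha)$. Then $I(p)=\psi(x)/(\beta-\alpha)$, where $\psi=\phi\circ\Phi^{-1}$ is positive and concave. The derivatives of $I(p)$ in $\alpha$ and $\beta$ have the respective signs of

$$\psi(x)+(\beta-x)\psi'(x)\ge\psi(\beta)>0,\qquad(x-\alpha)\psi'(x)-\psi(x)\le-\psi(\alpha)<0.$$

Shrinking the interval thus increases $I$. Hence $J-\tilde J$ is nondecreasing and has nonnegative covariance with $\tilde J$. ∎

**Property 3.** If $a+b\ge0$ and the second interval is $[a+\delta,b+\delta]$ with $\delta\ge0$, then $\operatorname{Cov}(J,\tilde J)\ge\operatorname{Var}\tilde J$.

*Proof.* Assume $\delta>0$ and put $d=J+\delta-\tilde J$. We must show that $\operatorname{Cov}(d,\tilde J)\ge0$. We do so by comparing averages of $\tilde J$ over the superlevel sets of $d$.

We have $d(0)=d(1)=0$ and $d'=1/I-1/\tilde I$. Also $(\tilde I-I)'=J-\tilde J<0$. Thus $d'$ has a single zero, where it changes from positive to negative, and $d_*=\max d<\delta$.

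For $0\le h<d_*$, let $p_-(h)<p_+(h)$ be the two solutions of $d(p)=h$. They are smooth in $h$. Put

$$\alpha=J(p_-),\qquad\beta=J(p_+),\qquad\ell=\beta-\alpha,\qquad\Delta=\delta-h>0.$$

Then $\tilde J$ maps $[p_-,p_+]$ onto $[\alpha+\Delta,\beta+\Delta]$. Let $Y\in[0,\ell]$ be the distance from the left endpoint of a standard normal variable truncated to this shifted interval. Define

$$x=\mathbb Ee^{\Delta Y},\qquad D=e^{\Delta\ell},\qquad\pi=\mathbb EY/\ell.$$

The two subintervals carry the same fraction $p_+-p_-$ of their respective distributions. Therefore

$$\frac{\tilde I(p_-)}{I(p_-)}=\frac{\int_0^\ell e^{-\alpha y-y^2/2}\,dy}{\int_0^\ell e^{-(\alpha+\Delta)y-y^2/2}\,dy}=x,\qquad\frac{\tilde I(p_+)}{I(p_+)}=\frac xD.$$

Differentiating $d(p_\pm)=h$, with dots denoting derivatives in $h$, gives

$$\dot\alpha=\frac x{x-1},\qquad\dot\beta=-\frac x{D-x},\qquad\dot p_-=f(\alpha)\dot\alpha,\qquad\dot p_+=f(\beta)\dot\beta.$$

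Strict convexity of the exponential gives $1<x<1+\pi(D-1)$. Consequently,

$$\pi\dot\alpha>\frac x{D-1}>(1-\pi)|\dot\beta|.$$

Whenever $\alpha+\beta\ge0$, the shifted interval has positive midpoint, so $\pi<1/2$ and $\dot\alpha+\dot\beta>0$. Since $\alpha+\beta\ge0$ at $h=0$, this inequality persists for all $h$. In particular, $f(\alpha)\ge f(\beta)$.

Let $\bar m(h)$ be the average of $\tilde J$ over $[p_-,p_+]$. Then

$$(p_+-p_-)\,\frac{d\bar m}{dh}=\ell\big\{\pi f(\alpha)\dot\alpha-(1-\pi)f(\beta)|\dot\beta|\big\}>0.$$

Integrating over the levels of $d$ now gives

$$\operatorname{Cov}(d,\tilde J)=\int_0^{d_*}(p_+-p_-)\{\bar m(h)-\bar m(0)\}\,dh>0.\qquad∎$$

### A.2 Moments

Write $Y=Z-m$, $A=m-a$, $B=b-m$, $f_a=f(a)$ and $f_b=f(b)$.

**Property 4.** We have $\partial_am=Af_a$, $\partial_bm=Bf_b$, and

$$m=f_a-f_b,\qquad v=1-Af_a-Bf_b,\qquad\kappa+mv=A^2f_a-B^2f_b,$$

$$w+m\kappa=2v-A(A^2-v)f_a-B(B^2-v)f_b.$$

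In particular, $v<1$ and $|m|\sqrt v\le1$.

*Proof.* The derivatives follow by differentiating $m=\int_a^bz\phi(z)\,dz/P$. For the identities, apply $\mathbb E[Zq(Z)]=\mathbb Eq'(Z)+f_aq(a)-f_bq(b)$ to $q=1,\ Y,\ Y^2$ and $Y^3-vY$. The bound on $m$ follows from Lemma 1(a). ∎

**Property 5.** We have $|\kappa|\le Cv^{3/2}$ and $w\asymp w-\kappa^2/v\asymp v^2$. Both $m$ and $\kappa$ have the sign of $a+b$, and $v^2+m\kappa\asymp v^2(1+m^2)$.

*Proof.* Integrating (7) gives $\mathbb EY^4\le Cv^2$, which proves the upper bounds on $|\kappa|$ and $w$. Next, $w-\kappa^2/v=\mathbb Eq^2$ for the monic quadratic $q=Y^2-v-\kappa Y/v$. The set where $|q|\le v/32$ has length at most $\sqrt v/2$, and hence probability at most $1/2$. Thus $\mathbb Eq^2\ge v^2/2048$.

By reflection, assume $a+b\ge0$. Then $A\le B$, and $m=f_a-f_b$ has the sign of $a+b$. The function $D(y)=f(m+y)-f(m-y)$ is nonnegative on $(A,B)$, while on $(0,A)$,

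$$-D(y)=2f(m)e^{-y^2/2}\sinh(my)=f(m-y)(1-e^{-2my}).$$

Since $\int_0^ByD(y)\,dy=0$,

$$\kappa=\int_0^By(y^2-A^2)D(y)\,dy\ge2mf(m)\int_0^Ay^2(A^2-y^2)e^{-y^2/2}\,dy\ge\frac{mv^2}C.$$

For the last step, restrict the integral to $y\le\sqrt v/4$, and use Lemma 1(a) and the bound $A\ge\sqrt v/2$ implied by (7). In the other direction,

$$\kappa\le B^2\int_A^ByD(y)\,dy=B^2\int_0^Ay|D(y)|\,dy\le2mvB^2.$$

This completes the proof if $B\le16\sqrt v$. Otherwise,

$$1\ge16\sqrt v\,f(m+16\sqrt v)\ge2\exp(-16m\sqrt v-128v),$$

so $v(1+m^2)\ge1/C$. Then $m\kappa\le Cmv^{3/2}\le Cv\le Cv^2(1+m^2)$. ∎

## Appendix B. Jacobian Derivation and Properties

Choose units in which $\mu_0=0$, $\sigma_0=1$ and the bounds are $[a,b]$. Let $M$ and $V$ be the mean and variance of $\mathrm{TN}(\mu,\sigma,a,b)$, and let $s$ be the slope of $J$ on its quantile function. In the coordinates $x_1=\mu+m(\sigma-1)$ and $x_2=\sigma-1$, the limiting ES map is

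$$x_1^+=s(x_1+m-M),\qquad1+x_2^+=s(1+x_2).$$

The score in the direction $x=(x_1,x_2)$ is the centered version of $S(Z)=Zh(Z)$, where $h(z)=x_1+x_2(z-m)$. The directional derivatives at the truth are

$$\dot M=\operatorname{Cov}(Y,S),\qquad\dot V=\operatorname{Cov}(Y^2,S),\qquad\dot s=-\dot V/(2v).$$

The last formula holds because the numerator of $s$ has derivative $\dot V/2$. Hence the Jacobian is $\mathrm{Id}-K$, with $Kx=(\dot M,\dot V/(2v))$, which is (5).

If $Kx=\zeta x$, checking $q=1,Y,Y^2$ shows that

$$\operatorname{Cov}(q(Z),S(Z))=\zeta\,\mathbb E[q'(Z)h(Z)]\quad\text{whenever }\deg q\le2.\tag{8}$$

Property 4 gives the factorization

$$\mathrm{Id}-K=\begin{pmatrix}A&B\\-\frac{A^2-v}{2v}&\frac{B^2-v}{2v}\end{pmatrix}\begin{pmatrix}f_a&0\\0&f_b\end{pmatrix}\begin{pmatrix}1&-A\\1&B\end{pmatrix}.$$

Since $AB-v=\mathbb E[(Z-a)(b-Z)]>0$,

$$\det(\mathrm{Id}-K)=\frac{f_af_b(A+B)^2(AB-v)}{2v}>0.\tag{9}$$

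The EM algorithm [2] imputes $n(1-P)/P$ observations outside the known bounds and then matches normal moments. With $t(x)=(x,x^2)$ and $\bar t$ its sample average, it updates $\nu=(\mu,\mu^2+\sigma^2)$ by

$$\nu^+=\nu+P(\theta)\{\bar t-\mathbb E_{\mathrm{TN}(\theta)}t\}.$$

The population Jacobian at the truth is $\mathrm{Id}-K_{EM}$, where $K_{EM}=P\operatorname{Cov}(t(Z))\operatorname{Cov}(t(Z_*))^{-1}$ and $Z_*\sim N(0,1)$. For every nonconstant polynomial $q$, we have $0<P\operatorname{Var}q(Z)<\operatorname{Var}q(Z_*)$. The eigenvalues of $K_{EM}$ therefore lie in $(0,1)$, and

$$1-\rho_{EM}=\min_{1\le\deg q\le2}\frac{P\operatorname{Var}q(Z)}{\operatorname{Var}q(Z_*)}.\tag{10}$$

Finally, $\operatorname{Cov}(t(Z_*))=\operatorname{diag}(1,2)$ and $\operatorname{Var}Z^2=w+4m\kappa+4m^2v$. Property 5 and $v<1$ give

$$\det K=\tfrac12(w-\kappa^2/v)\asymp v^2,\qquad\operatorname{tr}K=v+\frac{w+m\kappa}{2v}\asymp v(1+m^2),\tag{11}$$

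$$\det K_{EM}=P^2v\det K\asymp P^2v^3,\qquad\operatorname{tr}K_{EM}=P\big(v+\tfrac12\operatorname{Var}Z^2\big)\asymp Pv(1+m^2).\tag{12}$$
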